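# Tight Dependence on the Number of Colors for the Maximum k-Edge-Colored Clustering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Max $k$-Edge-Colored Clustering (MAX-$k$-EC), every edge of a graph carries a weight and one of $k$ colors, and a vertex coloring earns the weight of each edge whose two endpoints both receive its color. Alhamdan and Kononov obtained the approximation factor $\frac{49}{144}$, later raised to $\frac{154}{405}$, and the factor $\frac12$ follows from work on combinatorial auctions. We give a deterministic algorithm with factor $\frac12+\frac1{2k}$, and a randomized algorithm for bipartite graphs with factor $\frac12+\Omega(k^{-2/3})$. We prove that the integrality gap of the standard linear program is $\frac12+\Theta(1/k)$ on general graphs and $\frac12+\Theta(k^{-2/3})$ on bipartite graphs. Assuming the Unique Games Conjecture, we also prove NP-hardness of approximation beyond $\frac12+O(1/k)$ and $\frac12+O(k^{-2/3})$, respectively, for all large $k$.

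**Keywords:** Edge-colored clustering · Randomized rounding · Integrality gap · Hardness of approximation

## 1 Introduction

An instance of MAX-$k$-EC consists of a graph $G=(V,E)$, edge colors $c:E\to[k]=\{1,\dots,k\}$ and positive rational weights $w_e$. A coloring of the vertices makes an edge $e$ *stable* if it gives the color $c(e)$ to both endpoints. The task is to find a coloring whose stable edges have the largest total weight. The problem is due to Angel et al. [5].

When all edge colors are distinct, this is maximum weight matching. In general it is an allocation problem: the colors are bidders, the vertices are items, and a bidder values a set of items by the weight of its own edges inside the set. It is also related to correlated sampling [6], where two parties each choose an element of their own set and try to agree without communication.

The problem is polynomially solvable for $k=2$ and NP-hard for $k=3$, even on bipartite graphs [5, 11]. Successive roundings of one linear program gave the factors $e^{-2}$ [5], $\frac7{23}$ [2], $\frac{49}{144}$ [4], $0.3622$ [3] and $\frac{154}{405}$ [12]. A stronger bound comes from the allocation viewpoint. Abraham et al. [1, Theorem 4.1] apply the rounding of Kleinberg and Tardos [14] to hypergraph valuations, and in rank two their theorem gives the factor $\frac12$ for MAX-$k$-EC. We therefore take $\frac12$ as the benchmark.

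On the negative side, Alhamdan and Kononov [4] showed that a factor above $\frac{241}{248}$ is NP-hard to achieve, already on bipartite graphs with three colors. They asked for better algorithms, for stronger hardness results and for the value of the integrality gap.

### 1.1 Our Contributions

We determine, up to constant factors, how far above $\frac12$ one can go with $k$ colors.

| Graphs | Our algorithms | Upper bound for large $k$ |
|---|---|---|
| general | $\frac12+\frac1{2k}$, deterministic | $\frac12+O(1/k)$ |
| bipartite | $\frac12+\Omega(k^{-2/3})$, randomized | $\frac12+O(k^{-2/3})$ |

The upper bounds hold unconditionally for the integrality gap. As hardness results they assume the Unique Games Conjecture (UGC) [13]. A proof of the conjecture has been announced [16], but we keep it as an explicit hypothesis.

Section 2 contains the algorithms. The first applies the rounding of [14, 1] after a concave change of the variables. Favoring small LP values is an idea present in [4, 12], and concave attenuation has been used for packing problems [10]. The second algorithm lets the two sides of the graph resolve conflicts in opposite cyclic orders. This device is the three-element case of a sampling strategy of Rivest, described in [6].

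Section 3 contains the upper bounds. The vertices of our instances are sets of colors, and we compare all colorings with the one that gives each set its least element, that is, with Broder's MinHash rule [9]. Bavarian et al. [6] proved this rule optimal for independent random sets. We need sets that meet in exactly one element, although their size is linear in $k$. Our main technical result is that the rule remains optimal up to an exponentially small error, provided that the sets have small constant density and both endpoints use the same rule.

## 2 Approximation Algorithms

We use the linear relaxation (LP) of [5]:

$$
\begin{aligned}
\text{maximize}\quad&\sum_{e\in E}w_ez_e\\
\text{subject to}\quad&\sum_{i\in[k]}x_{vi}=1&&\forall v\in V,\\
&z_e\le\min\{x_{uc(e)},x_{vc(e)}\}&&\forall e=[u,v]\in E,\\
&x,z\ge0.
\end{aligned}
$$

Its value $\mathrm{LP}$ is at least the optimum $\mathrm{OPT}$. The *integrality gap* of a class of instances is the infimum of $\mathrm{OPT}/\mathrm{LP}$ over the class. Fix an optimal solution $(x,z)$. For $e=[u,v]$ we have $z_e=\min\{x_{uc(e)},x_{vc(e)}\}$, and we put
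$$Q_e=\sum_i(x_{ui}^2+x_{vi}^2).$$
A *proposal* is a uniformly random pair $(i,\theta)\in[k]\times(0,1]$. All proposals are independent.

**Algorithm 1 (CONCAVE).**

1. Put $\alpha=\frac{k+1}{2k}$ and $h(x)=\frac{x}{1+\alpha x}$.
2. While some vertex is uncolored, draw a proposal $(i,\theta)$ and give color $i$ to every uncolored $v$ with $\theta\le h(x_{vi})$.

The second algorithm is for a bipartite graph, whose sides we call left and right. By adding unused colors we may assume that $k$ is a perfect cube and $k\ge10^9$. This changes $k$ by at most a constant factor. Put $\varepsilon=k^{-1/3}$ and $\tau=\varepsilon^2$, so that $1/(k\tau)=\varepsilon$. A proposal $(i,\theta)$ *hits* $v$ if $\theta\le x_{vi}$. It is *low* if $\theta\le\tau$, and *high* otherwise.

**Algorithm 2 (CYCLIC).** Repeat the following round until all vertices are colored.

1. Draw proposals until three low ones have appeared. Number the low ones $0,1,2$ modulo $3$.
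2. Consider each uncolored vertex that is hit by exactly two proposals of the round, both low. Write their numbers as $j$ and $j+1$. A left vertex takes the color of proposal $j$, and a right vertex takes the color of proposal $j+1$.
3. Every other uncolored vertex that is hit in the round takes the color of the first proposal that hits it.

A proposal hits a given vertex with probability $1/k$, so the expected running time is polynomial.

### 2.1 Analysis

**Lemma 1.** *Algorithm 1 makes $e=[u,v]$ stable with probability at least*
$$P_e=\frac{h(z_e)}{\sum_ih(\max\{x_{ui},x_{vi}\})}\ \ge\ z_e\max\Big\{\frac{k+1}{2k},\ \frac12+\frac{Q_e}{12}-\frac1{4k}\Big\}.$$

*Proof.* The number $P_e$ is the probability that the first proposal to color an endpoint of $e$ gives $c(e)$ to both endpoints.

Write $z=z_e$ and $y=\alpha(2-z)$. We have $\sum_i\max\{x_{ui},x_{vi}\}\le2-z$, and $h$ is increasing and concave. Hence the denominator of $P_e$ is at most $kh(\frac{2-z}k)=\frac{2-z}{1+y/k}$. Since $1+\alpha z=2+1/k-y$,
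$$P_e\ge\alpha z\cdot\frac{1+y/k}{y(2+1/k-y)}\ge\alpha z,$$
because the numerator of the fraction exceeds its denominator by $(1-y)^2$.

For the second bound, note that $h(x)\le x-x^2/3$ on $[0,1]$. So the denominator of $P_e$ is at most $2-Q_e/3-h(z)$, and
$$P_e\ge\frac z{(2-Q_e/3)(1+\alpha z)-z}\ge\frac z{2+1/k-Q_e/3}.$$
It remains to apply $\frac1{2-t}\ge\frac12+\frac t4$, valid for $t<2$. ∎

**Theorem 1.** *For every $k$, a coloring of weight at least $\left(\frac12+\frac1{2k}\right)\mathrm{LP}$ can be found in deterministic polynomial time.*

*Proof.* Define the potential of a partial coloring as the weight of its stable edges plus the sum of $w_eP_e$ over the edges with two uncolored endpoints. By Lemma 1, it starts at no less than $\alpha\,\mathrm{LP}$.

By the definition of $P_e$, one step of Algorithm 1 does not decrease the expected potential. A step that colors nothing leaves it unchanged. Thus some proposal colors a new vertex without decreasing the potential. We find one by trying the at most $k|V|$ pairs $(i,h(x_{vi}))$ with $x_{vi}>0$, and we repeat this at most $|V|$ times. ∎

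Lemma 1 gives an extra gain when $Q_e$ is large. Algorithm 2 gains when $Q_e$ is small.

**Lemma 2.** *Algorithm 2 makes $e$ stable with probability at least $z_e\left(\frac12+\frac\tau{12}-10Q_e\right)$.*

*Proof.* Let $e=[u,v]$ with $u$ on the left. Put $z=z_e$ and
$$\omega=\sum_i\min\{x_{ui},x_{vi}\}\ge z,\qquad H=\sum_i\big((x_{ui}-\tau)_++(x_{vi}-\tau)_+\big)\le\frac{Q_e}{4\tau}.$$
A proposal *touches* $e$ if it hits $u$ or $v$. It *serves* $e$ if it has color $c(e)$ and hits both.

Let $T$ be the probability that a round touches $e$. A round has $3/\tau$ proposals on average, so $T\le6\varepsilon$ by Wald's identity. The first proposal that is low or hits $u$ belongs to the round, and it hits $u$ with probability at least $\frac{1/k}{\tau+1/k}$. Therefore $\varepsilon/2\le T\le6\varepsilon$.

Consider a round that starts with $u$ and $v$ uncolored. Let $\mathcal A$ be the event that the round touches $e$ and its first touching proposal serves $e$. Let $\mathcal B$ be the event that the round makes $e$ stable. Whether a proposal belongs to the round depends only on earlier proposals, so $\Pr[\mathcal A]=Tz/(2-\omega)$. The edge ends up stable with probability at least $\Pr[\mathcal B]/T$.

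The three low proposals are independent and identically distributed, and they are independent of the high ones. Each of them

- serves $e$ with probability $\sigma=\varepsilon\min\{z,\tau\}$;
- touches $e$ with probability at most $2\varepsilon$, and hits both endpoints with probability at most $\varepsilon\omega$;
- hits only $u$, or only $v$, with probabilities $a_u,a_v\ge\varepsilon(1-H-\omega)_+$.

Let $\mathcal H$ be the event that a high proposal of the round touches $e$. Then $\Pr[\mathcal H]\le3\varepsilon H\le\frac12$.

First suppose that $\mathcal H$ fails, one low proposal serves $e$, and neither of the other two hits both endpoints. There are three cases for these two proposals.

- One hits only $u$ and the other only $v$. Of the six equally likely orders, two give $\mathcal A$. Three give $\mathcal B$, namely those in which the serving proposal has some number $j$, the one hitting only $u$ has number $j+1$, and the one hitting only $v$ has number $j-1$.
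- Exactly one touches $e$. Then three orders give $\mathcal A$ and at least three give $\mathcal B$.
- Neither touches $e$, or both hit the same endpoint. Then step 2 applies to neither endpoint, and $\mathcal A$ implies $\mathcal B$.

These outcomes contribute at least $\sigma a_ua_v/2$ to $\Pr[\mathcal B]-\Pr[\mathcal A]$.

In any other outcome of $\mathcal A\setminus\mathcal B$, step 2 applies to an endpoint. So a low proposal serves $e$ and a later low proposal touches $e$. Moreover, either $\mathcal H$ holds or a later low proposal hits both endpoints. These outcomes have probability at most $3\sigma\cdot2\varepsilon\cdot3\varepsilon H+3\sigma\varepsilon\omega$. Using $a_ua_v\ge\varepsilon^2(1-2H-2\omega)$, we get
$$\Pr[\mathcal B]-\Pr[\mathcal A]\ge\sigma\big(\tau/2-19\tau H-4\varepsilon\omega\big).$$
The two bounds on $T$ now give
$$
\begin{aligned}
\frac{\Pr[\mathcal B]}T&\ge\frac z2+\frac{z\omega}4+\min\{z,\tau\}\Big(\frac\tau{12}-38\tau H-8\varepsilon\omega\Big)\\
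&\ge\frac z2+\frac{z\omega}8+\frac{\tau\min\{z,\tau\}}{12}-10zQ_e.
\end{aligned}
$$
This proves the claim if $z\le\tau$. If $z>\tau$, use $\omega\ge z>\tau$. ∎

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, on bipartite graphs, a randomized algorithm finds a coloring of expected weight at least $\left(\frac12+c_0k^{-2/3}\right)\mathrm{LP}$ in expected polynomial time.*

*Proof.* Enlarge $k$ as above. Run Algorithm 1 with probability $\frac{120}{121}$ and Algorithm 2 otherwise. The terms with $Q_e$ in Lemmas 1 and 2 cancel. So every edge is stable with probability at least
$$z_e\Big(\frac12+\frac\tau{1452}-\frac1{4k}\Big)\ge z_e\Big(\frac12+\frac\tau{2500}\Big).\qquad∎$$

## 3 Inapproximability

Let $G_{k,d}$ be the graph whose vertices are the $d$-subsets of $[k]$, with an edge of color $i$ between $S$ and $T$ whenever $S\cap T=\{i\}$. All edges have equal weight, and the total weight is one.

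A *rule* is a map $f$ with $f(S)\in S$ for every vertex $S$. Other colorings need not be considered. For two rules, put
$$\operatorname{val}(f,g)=\Pr[f(S)=g(T)],$$
where $(S,T)$ is a uniformly random ordered edge. Then $\phi_{k,d}=\max_f\operatorname{val}(f,f)$ is the optimum of $G_{k,d}$. Likewise $\psi_{k,d}=\max_{f,g}\operatorname{val}(f,g)$ is the optimum of its bipartite double cover, also with total weight one. The rule $f(S)=\min S$ shows that both are at least $\frac1{2d-1}$.

We will show that these optima are close to $\frac1{2d-1}$, while the relaxations have value about $\frac1d$.

### 3.1 Removing One Color

Put $s=d-1$, $n=k-1$ and $p=s/n$. In Sections 3.1 and 3.2 we assume $d\ge3$ and $p\le\frac14$. We write $A+j$ for $A\cup\{j\}$ and $A-j$ for $A\setminus\{j\}$.

**Lemma 3.** *Let $A,B$ be uniformly random disjoint subsets, of fixed sizes at most $s$, of a set with at least $n-1$ elements. For all real functions $F,F'$,*
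$$|\operatorname{Cov}(F(A),F'(B))|\le2p\sqrt{\operatorname{Var}F\cdot\operatorname{Var}F'},\qquad\operatorname{Var}\big(\mathbb E[F'(B)\mid A]\big)\le4p^2\operatorname{Var}F'.$$
*If both sizes equal $s$, then also $\operatorname{Cov}(F(A),F(B))\le4p^2\operatorname{Var}F$.*

*Proof.* The normalized adjacency matrix of the Kneser graph on the $s$-subsets of an $m$-set has eigenvalues $(-1)^t\prod_{j=0}^{t-1}\frac{s-j}{m-s-j}$ for $0\le t\le s$, where $t=0$ corresponds to the constants [15]. For $m\ge n-1$ their absolute values are at most $(2p)^t$. This gives the first and third claims for sets of size $s$.

Smaller sets can be sampled as random subsets of disjoint $s$-sets, and averaging does not increase variance. The second claim is the first one with $F(A)=\mathbb E[F'(B)\mid A]$. ∎

For a rule $f$ and a uniformly random vertex $S$, let $\nu_j(f)=\Pr[f(S)\ne j\mid j\in S]$. Now fix a color $i$ and put $X=[k]-i$. Let $A,B$ be uniformly random disjoint $s$-subsets of $X$. For $j\in X$ define
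$$\pi_j(f)=\Pr[f(A+i)=j\mid j\in A],\qquad\beta_j(f)=\Pr[f(B+j)\ne j\mid j\notin B].$$
For each rule,
$$p\sum_j\pi_j=\nu_i,\qquad p\sum_j(1-\beta_j)=\frac sd\le1,\qquad\beta_j\ge\nu_j-p(1-\pi_j).\tag{1}$$
The first two relations hold because every set has exactly one chosen element. The third follows from $\nu_j=(1-p)\beta_j+p(1-\pi_j)$.

We study the effect of giving color $i$ to all sets that contain it. This is an expansion move in the sense of [8]. Put
$$
\begin{aligned}
b(f,g)&=\Pr[\,j:=f(A+i)\ne i\text{ and }g(B+j)\ne j\,],\\
\ell&=\Pr[f(A+i)\ne i\text{ and }g(B+i)\ne i],\\
\Delta_i&=b(f,g)+b(g,f)-\ell.
\end{aligned}
$$

**Lemma 4.** *Let $f',g'$ be the restrictions of $f,g$ to the $d$-subsets of $X$, regarded as rules on $G_{k-1,d}$. Then*
$$\operatorname{val}(f,g)-\frac1{2d-1}=\Big(1-\frac{2d-1}k\Big)\Big(\operatorname{val}(f',g')-\frac1{2d-1}\Big)-\frac{\Delta_i}k.$$

*Proof.* After the move is applied to both rules, the value is $\frac1k+(1-\frac{2d-1}k)\operatorname{val}(f',g')$. It suffices to show that the move changes the value by $\Delta_i/k$.

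On the edges of color $i$ it gains $(\nu_i(f)+\nu_i(g)-\ell)/k$. An edge has $i\in S\setminus T$ with probability $s/k$. It is then distributed as $(A+i,B+j)$ with $j$ uniform in $A$. So the loss on these edges is $(\nu_i(f)-b(f,g))/k$. The edges with $i\in T\setminus S$ are symmetric, and all other edges are unaffected. ∎

The next lemma says that many colors cannot all be chosen almost always. It is a counting inequality of the kind used by Border [7].

**Lemma 5.** *Let $t_j\in[0,1]$ for $j\in X$, and suppose that $\mu=p\sum_jt_j\le1$. Then every rule $g$ satisfies $p\sum_jt_j\beta_j(g)\ge\mu^2/4-2p\mu$.*

*Proof.* Let $L$ contain each $j$ independently with probability $t_j$, and let $W$ be a uniform $d$-subset of $X$. Put $\lambda=\mathbb E|W\cap L|=d\mu/s$ and $y=\lambda/(1-p)\le2$. By the inequalities of Jensen and Bernoulli,
$$\Pr[W\cap L=\emptyset]\ge\mathbb E\Big(1-\frac{|L|}{n-s}\Big)_+^d\ge\Big(1-\frac yd\Big)^d\ge\Big(1-\frac y2\Big)^2.$$
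At least $(|W\cap L|-1)_+$ elements of $W\cap L$ differ from $g(W)$. Taking expectations,
$$\frac dn\sum_jt_j\beta_j(g)\ge\lambda-y+\frac{y^2}4\ge\frac{\lambda^2}4-2p\lambda.$$
Multiply by $s/d$. ∎

**Lemma 6.** *For any two rules there is a color $i$ with $\Delta_i\ge-270p^2$.*

*Proof.* By symmetry, assume that $\nu'=\nu_i(g)$ is the smallest of the $2k$ numbers $\nu_j(f),\nu_j(g)$. Put $\nu=\nu_i(f)\ge\nu'$ and $\Gamma(f,g)=p\sum_j\pi_j(f)\beta_j(g)$. We have
$$b(f,g)=p\sum_{j\in X}\Pr[f(C+i+j)=j,\ g(B+j)\ne j],\tag{2}$$
where in the $j$th term $C$ and $B$ are random disjoint subsets of $X-j$ of sizes $s-1$ and $s$. Lemma 3, the Cauchy–Schwarz inequality and (1) give
$$b(f,g)\ge\Gamma-2p^2\sum_j\sqrt{\pi_j(f)\beta_j(g)(1-\beta_j(g))}\ge\Gamma-2p\sqrt\Gamma\ge0.9\,\Gamma-10p^2,$$
where $\Gamma=\Gamma(f,g)$. The same holds with $f$ and $g$ exchanged.

By (1), $\Gamma(f,g)\ge\nu(\nu'-p)$ and $\Gamma(g,f)\ge\nu'(\nu'-p)$. Lemma 5 gives $\Gamma(f,g)\ge\nu^2/4-2p\nu$, and Lemma 3 gives $\ell\le\nu\nu'+2p\nu$. Averaging the two bounds on $\Gamma(f,g)$, we obtain
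$$
\begin{aligned}
\Delta_i&\ge0.9\Big(\frac{\nu^2}8+\frac{\nu\nu'}2+\nu'^2\Big)-\nu\nu'-5p\nu-20p^2\\
&\ge\frac{\nu^2}{40}-5p\nu-20p^2\ \ge\ -270p^2.\qquad∎
\end{aligned}
$$

### 3.2 A Single Rule

For general graphs we want $p$ to be a constant, so the error in Lemma 6 must be removed completely.

In this subsection $f=g$ is an optimal rule for $G_{k,d}$, the color $i$ minimizes $\nu_i(f)$, and we write $\nu=\nu_i(f)$ and $b=b(f,f)$. We show that $\Delta_i=2b-\ell\ge0$ whenever $p$ and $1/d$ are below a suitable absolute constant. All statements of this subsection are made under that assumption. The notation $o(1)$ refers to $\max\{p,1/d\}\to0$ and is uniform in $f$.

**Lemma 7.** $\nu=o(1)$.

*Proof.* Put $q_j=1-\nu_j$ and number the colors so that $q_1\ge\dots\ge q_k$. Let $P=d/k$, so that $p\le P=(1+o(1))p$. By Lemma 3 and $P\sum_jq_j=1$,
$$\tfrac12\le d\operatorname{val}(f,f)\le P\sum_jq_j^2+4p^2.$$
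Let $\rho_j=\Pr[j=\min S\mid j\in S]$. Then $1-(j-1)p\le\rho_j\le(1-p)^{j-1}$, so $P\sum_j\rho_j^2\le\frac12+o(1)$. As in [6], we compare $f$ with the least-element rule:
$$P\sum_jq_j^2=\mathbb E\,q_{f(S)}\le\mathbb E\,q_{\min S}=P\sum_jq_j\rho_j.$$
Consequently
$$P\sum_j(\rho_j-q_j)^2\le P\sum_j\rho_j^2-P\sum_jq_j^2\le o(1).$$
For $j\le1+\nu/(2p)$ we have $\rho_j-q_j\ge\nu/2$. So the left side is at least $\nu^3/8$. ∎

**Lemma 8.** *If $\pi_j\ge0.9$ for some $j\in X$, then $\Delta_i\ge0$.*

*Proof.* In the $j$th term of (2), let $\beta_j(C)=\Pr[f(B+j)\ne j\mid C]$. If $\beta_j>0$, Lemma 3 and Chebyshev's inequality give
$$\Pr[\beta_j(C)<0.9\beta_j]\le400p^2(1-\beta_j)/\beta_j.$$
With $\gamma_j=\min\{\beta_j,\nu\}$, it follows that
$$b\ge0.9\,p\sum_j\pi_j\gamma_j-400p^2\eta,\qquad\text{where }\ \eta=p\sum_{j:\beta_j>0}(1-\beta_j)\frac{\gamma_j}{\beta_j}.$$

Let $L=\{j:\beta_j\le\sqrt\nu\}$. Lemma 5, applied to weights supported on $L$ with $\mu=\min\{1,p|L|\}$, yields $\mu\le4\sqrt\nu+8p$. Thus $p|L|=o(1)$. By (1), $\eta\le p|L|+\sqrt\nu=o(1)$.

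Again by (1), $\gamma_j\ge\nu-p+p\pi_j$, and so $p\sum_j\pi_j\gamma_j\ge\nu^2-p\nu+0.81p^2$. Lemma 3 gives $\ell\le\nu^2+4p^2\nu$. Therefore
$$2b-\ell\ge0.8\nu^2-1.8p\nu+1.458p^2-o(p^2)\ge(0.44-o(1))p^2.\qquad∎$$

In the remaining case $\Delta_i$ may be zero, so we cannot afford any additive error. We will charge each negative contribution to a positive one.

A *context* is an $(s-1)$-subset $C$ of $X$. Put
$$R(C)=\{j\in X\setminus C:\ f(C+i+j)=j\}.$$
Let $M=1000$. A *frame* is a sequence $(C_1,\dots,C_M)$ of disjoint contexts. For a color $j$ in $U=X\setminus\bigcup_aC_a$, let $I_j=\{a:j\in R(C_a)\}$. Call $j$ *active* if $I_j\ne\emptyset$, and *mixed* if $1\le|I_j|\le M-2$.

Let $r$ and $m$ be the numbers of active and of mixed colors in a uniformly random frame. Put $\tilde r=r\,\mathbf 1[r\ge3]$ and $\tilde m=m\,\mathbf 1[m\ge2]$. Pairs of mixed colors will contribute positively to $\Delta_i$, while triples of active colors may contribute negatively. The next lemma compares the two.

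**Lemma 9.** *If $\pi_j<0.9$ for all $j\in X$, then $\Pr[\tilde r\ge t]\le4M^3\Pr[3M\tilde m\ge t]$ for every $t>0$.*

*Proof.* It suffices to treat $t\ge3$. Let $J$ be the set of colors outside $C_1\cup C_2\cup C_3$ that lie in $R(C_1)\cup R(C_2)\cup R(C_3)$. If $r\ge t$, then some three contexts make at least $\max\{3,t/M\}$ colors active. By symmetry,
$$\Pr[r\ge t]\le M^3\Pr\big[|J|\ge\max\{3,t/M\}\big].\tag{3}$$

Draw disjoint contexts $Z_1,\dots,Z_{M-2}$ uniformly and independently of $C_1,C_2,C_3$. Then draw disjoint contexts $D_1,\dots,D_{M-3}$ uniformly from the elements that lie in none of these $M+1$ sets. Each of
$$(C_1,C_2,C_3,D_1,\dots,D_{M-3})\qquad\text{and}\qquad(D_1,D_2,Z_1,\dots,Z_{M-2})$$
is a uniformly random frame, because its distribution is invariant under permutations of $X$.

Fix $C_1,C_2,C_3$ with $|J|\ge\max\{3,t/M\}$. Call $j\in J$ *good* if it lies in no $D_a$ and no $Z_a$, and $j\notin R(Z_a)$ for at least two indices $a$. The first requirement fails with probability $o(1)$. Given that $j$ lies in no $Z_a$, the number of indices with $j\notin R(Z_a)$ has mean $\mu=998(1-\pi_j)>99$. By Lemma 3 its variance is at most $\mu+o(1)$. So Chebyshev's inequality shows that $j$ is good with probability at least $\frac56$. By Markov's inequality, with probability at least $\frac12$ more than $2|J|/3$ colors are good.

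A good color in $R(D_1)\cup R(D_2)$ is mixed in the second frame. Every other good color is mixed in the first. Hence, with probability at least $\frac12$, one of the two frames has more than $|J|/3\ge1$ mixed colors, and that frame satisfies $3M\tilde m\ge t$. So the probability on the right of (3) is at most $4\Pr[3M\tilde m\ge t]$. ∎

**Lemma 10.** *If $\pi_j<0.9$ for all $j\in X$, then $\Delta_i\ge0$.*

*Proof.* Put $\delta=1/(576M^7)$ and
$$\Psi_1=\mathbb E\big[\min\{p\tilde m,\delta\}^2\big],\qquad\Psi_2=\mathbb E\big[pr\,\mathbf 1[pr>\delta]\big].$$
Integrating the inequality of Lemma 9 gives
$$\mathbb E\big[\min\{p\tilde r,\delta\}^2\big]\le36M^5\Psi_1.\tag{4}$$

*Expressing $\Delta_i$ through frames.* Given a random frame, draw a uniform $d$-subset $W$ of $U$. It contains $t$ prescribed elements of $U$ with probability $(1+o(1))p^t$ for $t\le3$. For distinct $j,l\in U$, let $\kappa_{jl}$ be the fraction of the $M(M-1)$ ordered pairs of distinct indices $(a,a')$ that satisfy $a\in I_j$ and $a'\in I_l$. Define
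$$Y=\sum_{j\in W-f(W)}\frac{|I_j|}M,\qquad K=\sum_{\{j,l\}\subseteq W}\kappa_{jl}.$$
For a uniformly random ordered pair $(j,l)$ of distinct elements of $W$,
$$b=s\Pr[j\in R(C_1),\ f(W)\ne j],\qquad\ell=s^2\Pr[j\in R(C_1),\ l\in R(C_2)].$$
Hence $b=\frac sd\mathbb EY$ and $\ell=\frac{2s}d\mathbb EK$. We must prove that $\mathbb EY\ge\mathbb EK$.

Call a context $C$ *rich* if $p|R(C)|>\delta/(8M)$. Let $K^*$ be the part of $K$ that comes from pairs $(a,a')$ with both $C_a$ and $C_{a'}$ rich. Let $\Phi$ be the expectation of $Y-K+K^*$ given the frame. Let $N$ be the number of active colors in $W$.

*Frames with $pr\le\delta$.* If $N\le1$, then $K=0$. If $N=2$ and $j,l$ are the two active colors, then
$$Y\ge\frac{\min\{|I_j|,|I_l|\}}M\ge\kappa_{jl}=K.$$
If both colors are mixed, the bound $\kappa_{jl}\le\frac{|I_j||I_l|}{M(M-1)}$ strengthens this to $Y-K\ge M^{-2}$. A given mixed pair is the set of active colors of $W$ with probability at least $p^2/2$. Finally, if $N\ge3$, then $Y-K\ge-\binom N2\ge-3\binom N3$. Therefore
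$$\Phi\ge\frac{p^2}{2M^2}\binom m2-(p\tilde r)^3\ge\frac{(p\tilde m)^2}{8M^2}-\delta(p\tilde r)^2.\tag{5}$$

*Frames with $pr>\delta$.* An active color lies in $W$ with probability at least $p$. Given this, $W$ contains another active color with probability at least $1-(1-p)^{r-1}\ge\delta/2$. Since $Y\ge\frac N{2M}\mathbf 1[N\ge2]$, the conditional expectation of $Y$ is at least $\delta pr/(4M)$.

For two contexts that are not both rich,
$$|R(C_a)\cap U|\cdot|R(C_{a'})\cap U|\le\frac{\delta r}{8Mp}.$$
So the conditional expectation of $K-K^*$ is at most $\delta pr/(8M)$. Therefore
$$\Phi\ge\frac{\delta pr}{8M}\ge\frac{\delta^2}{8M^2}+\frac{\delta pr}{16M}.\tag{6}$$
Combining (4), (5) and (6) with the choice of $\delta$, we get
$$\mathbb E\Phi\ge\frac{\Psi_1}{16M^2}+\frac{\delta\Psi_2}{16M}.\tag{7}$$

*Pairs of rich contexts.* Let $\mathcal F$ be the family of $s$-sets $A\subseteq X$ such that $f(A+i)\ne i$ and $A-f(A+i)$ is rich. Put $\mu=\Pr[A\in\mathcal F]\le\nu$. The computation of $\ell$ above also gives $\Pr[A,B\in\mathcal F]=\frac{2s}d\mathbb EK^*$. By Lemmas 3 and 7,
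$$\mathbb EK^*\le(\nu+4p^2)\mu=o(1)\,\mu.$$
Moreover,
$$\mu=\frac s{|U|}\,\mathbb E\big[|R(C_1)\cap U|\,\mathbf 1[C_1\text{ rich}]\big]\le2\Psi_2+2\delta\Pr[C_1\text{ rich}].$$

Given a rich $C_1$, the other contexts cover an $o(1)$ fraction of $R(C_1)$ in expectation. So with probability at least $\frac12$ we have $pr\ge\delta/(16M)$, and then also $r\ge3$. By (4), $\Pr[C_1\text{ rich}]=O(\Psi_1)$ with an absolute implied constant.

Thus $\mathbb EK^*\le o(1)(\Psi_1+\Psi_2)$. By (7), $\mathbb EY-\mathbb EK=\mathbb E\Phi-\mathbb EK^*\ge0$. ∎

### 3.3 Integrality Gaps and Hardness

**Theorem 3.** *There is an absolute constant $C_0$ such that, for $d\ge C_0$ and $k\ge C_0d$,*
$$\phi_{k,d}\le\frac1{2d-1}+e^{-d/3},\qquad\psi_{k,d}\le\frac1{2d-1}+\frac{2160\,d}{k^2}+e^{-d/3}.$$

*Proof.* Apply Lemma 4 to optimal rules with $k'$ colors, for $k'=k,k-1,\dots,\lceil k/2\rceil+1$. In each step $p\le2d/k$, and the excess over $\frac1{2d-1}$, which is nonnegative, is multiplied by at most $1-d/k$.

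For $\phi$, Lemmas 8 and 10 show that the term $-\Delta_i/k'$ is nonpositive. For $\psi$, Lemma 6 bounds it by $2160d^2/k^3$, and the resulting geometric series sums to at most $2160d/k^2$. The excess with $\lceil k/2\rceil$ colors is at most one, and its coefficient is at most $(1-d/k)^{\lfloor k/2\rfloor}\le e^{-d/3}$. ∎

To pass to hardness, we use the binary case of the following result.

**Raghavendra's theorem [17].** *Consider a constraint satisfaction instance with binary predicates over a finite alphabet, total weight one and optimum $\beta$. Suppose that there are a unit vector $\mathbf e_0$ and vectors $\mathbf y_{u,a}$, one for each variable $u$ and label $a$, such that*

- *the vectors of each variable are pairwise orthogonal and sum to $\mathbf e_0$;*
- *for each constrained pair $(u,v)$, the numbers $\langle\mathbf y_{u,a},\mathbf y_{v,a'}\rangle$ are nonnegative, and hence form a distribution on pairs of labels.*

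*Let $\gamma$ be the expected weight satisfied under these distributions. Assuming the UGC, for every $\eta>0$ it is NP-hard to distinguish instances with the same predicates that have optimum at least $\gamma-\eta$ from those with optimum at most $\beta+\eta$.*

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for every sufficiently large $k$.*

1. *The integrality gap with $k$ colors is at most $\frac12+C/k$. On bipartite graphs it is at most $\frac12+Ck^{-2/3}$.*
2. *Assuming the UGC, it is NP-hard to approximate MAX-$k$-EC within $\frac12+C/k$ on simple graphs, and within $\frac12+Ck^{-2/3}$ on simple bipartite graphs.*

*Proof.* For general graphs, take $G_{k,d}$ with $d=\lfloor k/C_0\rfloor$. For bipartite graphs, take its double cover with $d=\lfloor k^{2/3}\rfloor$. Theorem 3 gives, respectively,
$$d\,\phi_{k,d}\le\tfrac12+O(1/k),\qquad d\,\psi_{k,d}\le\tfrac12+O(k^{-2/3}).\tag{8}$$
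Setting $x_{Sa}=1/d$ for $a\in S$ shows that $\mathrm{LP}\ge1/d$. This proves the first part.

For the second part, let $\mathbf e_0,\dots,\mathbf e_k$ be orthonormal. Put $\mathbf y_{S,a}=0$ for $a\notin S$, and
$$\mathbf y_{S,a}=\frac{\mathbf e_0}d+\frac1{\sqrt d}\Big(\mathbf e_a-\frac1d\sum_{j\in S}\mathbf e_j\Big)\qquad\text{for }a\in S.$$
The vectors of each $S$ are pairwise orthogonal and sum to $\mathbf e_0$. If $S\cap T=\{i\}$, $a\in S$ and $a'\in T$, then
$$\langle\mathbf y_{S,a},\mathbf y_{T,a'}\rangle=\frac1{d^2}+\frac1d\Big(\mathbf 1[a=i]-\frac1d\Big)\Big(\mathbf 1[a'=i]-\frac1d\Big)\ge0.$$
For $a=a'=i$ this is at least $\frac1d(1-\frac1d)$. Apply Raghavendra's theorem to the predicates "both labels equal $i$". Together with (8), it gives the first hardness bound for graphs that may have loops and parallel edges.

For the bipartite bound, use the alphabet $[k]^2$ and the predicates "the first coordinate of the first label and the second coordinate of the second label both equal $i$". Orient the double cover from left to right. It is then an instance with optimum $\psi_{k,d}$. Give the label $(a,a)$ of each copy of $S$ the vector $\mathbf y_{S,a}$, and give all other labels the zero vector. The theorem applies as before. Any instance with these predicates becomes a bipartite MAX-$k$-EC instance with the same optimum when each variable is split into its two coordinates.

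It remains to make the graphs simple. Identify the colors with distinct elements of a prime field $\mathbb F_q$, and fix a large integer $t$. Replace each vertex $u$ by copies $(u,\xi)$ with $\xi\in\mathbb F_q^t$. For an edge $[u,v]$ of color $i$ and weight $w$, join $(u,\xi)$ to $(v,\zeta)$ whenever $\xi\cdot\zeta=i$, with color $i$ and weight $wq^{1-2t}$. This preserves bipartiteness.

For $A,B\subseteq\mathbb F_q^t$, the number of pairs in $A\times B$ with inner product $i$ differs from $|A||B|/q$ by at most $q^{3t/2}$. This is Lindsey's lemma: for each nontrivial additive character $\chi$, the matrix $(\chi(\xi\cdot\zeta))$ has norm $q^{t/2}$. Hence the optimum changes by at most $q^{1-t/2}$. Indeed, in one direction we give every copy the color of its vertex, and in the other we give every vertex the color of an independently chosen random copy.

Parallel edges now have equal colors and can be merged. Loops have total weight at most $q^{1-t}$ and can be deleted. Choosing $t$ large and $\eta$ small in terms of $k$ completes the proof. ∎

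Theorems 1, 2 and 4 together give the following.

**Corollary 1.** *As $k\to\infty$, the integrality gap of LP with $k$ colors is $\frac12+\Theta(1/k)$ on general graphs and $\frac12+\Theta(k^{-2/3})$ on bipartite graphs.*

## 4 Conclusion

MAX-$k$-EC can be approximated within $\frac12+\frac1{2k}$ in general, and within $\frac12+\Omega(k^{-2/3})$ in expectation on bipartite graphs. In both cases the advantage over $\frac12$ has the largest order that the linear program allows, and under the UGC a larger order is NP-hard to obtain. We have not optimized the constants, and the one in the upper bound $\frac12+O(1/k)$ is very large. Several questions remain.

- What are the leading constants of the two second-order terms?
- For $k=3$, the factor $\frac23$ of Theorem 1 equals the gap of the three-colored triangle. What is the exact integrality gap for each $k\ge4$?
- How small can $k/d$ be in the first bound of Theorem 3?

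## References

[1] I. Abraham, M. Babaioff, S. Dughmi and T. Roughgarden. "Combinatorial Auctions with Restricted Complements". In: *ACM EC* (2012). arXiv:1205.4104.

[2] A. Ageev and A. Kononov. "Improved Approximations for the Max k-Colored Clustering Problem". In: *WAOA 2014* (2015), pp. 1–10.

[3] A. Ageev and A. Kononov. "A 0.3622-Approximation Algorithm for the Maximum k-Edge-Colored Clustering Problem". In: *Communications in Computer and Information Science* 1275 (2020), pp. 3–15.

[4] Y. M. Alhamdan and A. Kononov. "Approximability and Inapproximability for Maximum k-Edge-Colored Clustering Problem". In: *CSR, LNCS* 11532 (2019), pp. 1–12.

[5] E. Angel, E. Bampis, A. Kononov, D. Paparas, E. Pountourakis and V. Zissimopoulos. "Clustering on k-Edge-Colored Graphs". In: *Discrete Applied Mathematics* 211 (2016), pp. 15–22.

[6] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest and M. Sudan. "The Optimality of Correlated Sampling" (2016). arXiv:1612.01041.

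[7] K. C. Border. "Implementation of Reduced Form Auctions: A Geometric Approach". In: *Econometrica* 59 (1991), pp. 1175–1187.

[8] Y. Boykov, O. Veksler and R. Zabih. "Fast Approximate Energy Minimization via Graph Cuts". In: *IEEE Transactions on Pattern Analysis and Machine Intelligence* 23 (2001), pp. 1222–1239.

[9] A. Z. Broder. "On the Resemblance and Containment of Documents". In: *Compression and Complexity of Sequences* (1997), pp. 21–29.

[10] B. Brubach, K. A. Sankararaman, A. Srinivasan and P. Xu. "Algorithms to Approximate Column-Sparse Packing Problems". In: *SODA* (2018).

[11] L. Cai and O.-Y. Leung. "Alternating Path and Coloured Clustering" (2018). arXiv:1807.10531.

[12] A. Crane, T. Stanley, B. D. Sullivan and N. Veldt. "Edge-Colored Clustering in Hypergraphs: Beyond Minimizing Unsatisfied Edges" (2025). arXiv:2502.13000.

[13] S. Khot. "On the Power of Unique 2-Prover 1-Round Games". In: *STOC* (2002), pp. 767–775.

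[14] J. Kleinberg and É. Tardos. "Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields". In: *Journal of the ACM* 49 (2002), pp. 616–639.

[15] L. Lovász. "On the Shannon Capacity of a Graph". In: *IEEE Transactions on Information Theory* 25 (1979), pp. 1–7.

[16] OpenAI. "The Unique Games Theorem". Preprint (2026). github.com/openai/math.

[17] P. Raghavendra. "Optimal Algorithms and Inapproximability Results for Every CSP?" In: *STOC* (2008), pp. 245–254.
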